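# When Is a Soft Acyclicity Penalty Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman method of Romain and d'Aspremont learns a directed acyclic graph (DAG) by adding $\mu\operatorname{Tr}(I+\alpha W)^n$ to a least-squares score and thresholding the result. We ask how large $\mu$ must be for the penalty alone to remove all cycles. Although no Lipschitz error bound holds, we show that on every data set a finite $\mu$ makes every local minimizer exactly acyclic. For the population score with equal noise variances $\sigma^2$ and $\alpha\le 2/3$, the worst-case threshold for global minimizers is exactly $2\sigma^2/(n\alpha^n)$. Empirical thresholds need not approach this value. With $m$ Gaussian samples, the threshold for local minimizers has sharp worst-case order $m^{(n-2)/2}$. The threshold for global minimizers stays bounded with signed weights, but has sharp worst-case order $m^{(n-4)/2}$ with nonnegative weights.

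## 1 INTRODUCTION

A linear structural causal model describes $m$ observations of $n$ variables by
$$X=XW^*+E,$$
where $W^*$ is the weighted adjacency matrix of a DAG and $E$ has independent centered entries. Continuous methods estimate $W^*$ using a function that vanishes exactly on DAGs, and many of them send its weight to infinity.

Romain and d'Aspremont (2021) keep the weight $\mu$ fixed. They also apply the polynomial $\operatorname{Tr}(I+\alpha W)^n$ to nonnegative matrices, without squaring the entries, and handle signs by splitting $W$ into positive and negative parts. They treat this penalty as soft, and threshold their output.

Can this penalty be *exact*, so that its minimizers are already DAGs? The usual argument for exactness bounds the distance to the feasible set by a multiple of the penalty. That bound fails here: an $n$-cycle with weights $t$ is at distance $t$ from the DAGs and pays a penalty of order $t^n$. We prove exactness nonetheless, and determine the weight it requires.

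### 1.1 Related Work

**Smooth constraints.** Zheng et al. (2018) introduced trace characterizations of acyclicity, and Yu et al. (2019) the binomial form. With squared entries, Wei et al. (2020) show that a DAG is stationary for the penalized objective only if it is stationary for the score. Ng et al. (2022) obtain feasibility in the limit of infinite weight. Wu and Li (2026) study finite support identification for a different penalty under irrepresentability assumptions.

**Absolute values.** Wei et al. (2020) also show that, with absolute values in place of squares, every constrained local minimizer has a finite Lagrange multiplier. This does not exclude cyclic local minimizers of the penalized problem. We exclude them through second-order conditions, an idea used for penalties on products of two variables by Hu and Ralph (2004).

**Population scores.** Least squares identifies $W^*$ among DAGs under equal variances (Loh and Bühlmann, 2014) or weakly increasing variances (Chang and Kim, 2025). Our population proof extends the determinant argument of the former paper to cyclic matrices.

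The closest result is that of Rey et al. (2026, Theorem 1). For equal variances, $W^*$ is the global minimizer of a population log-determinant augmented Lagrangian over nonnegative matrices of spectral radius below one. That penalty is a barrier, and Section 4.1 shows that its threshold does not survive truncation to a polynomial. We know of no earlier result on how exactness depends on the sample size.

**Contributions.** Theorem 3.2 proves exactness at all local minimizers for arbitrary data, including $m<n$, and any $\ell_1$ weight. Section 4 gives the following worst-case thresholds for unit-variance Gaussian noise, no $\ell_1$ term, $n\ge5$ and $\alpha\le2/3$.

| Threshold | Nonnegative weights | Signed weights |
|---|---|---|
| Global minimizers, population | $2/(n\alpha^n)$ | $2/(n\alpha^n)$ |
| Global minimizers, $m$ samples | order $m^{(n-4)/2}$ | bounded in probability |
| Local minimizers, $m$ samples | order $m^{(n-2)/2}$ | order $m^{(n-2)/2}$ |

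Section 2 sets up the problem, and Sections 3 and 4 state the results. The longer proofs are in the supplementary material.

**Notations.** Throughout, $n\ge3$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm and $|W|$ for the entrywise absolute value. An edge of $W$ is a pair $e=(i,j)$ with *weight* $w_e=|W_{ij}|>0$. Cycles are simple and directed, and include loops. A cycle $\Gamma$ has length $|\Gamma|$ and weight $w(\Gamma)=\prod_{e\in\Gamma}w_e$.

## 2 STRUCTURE LEARNING PROBLEM

Let $\Sigma\ne0$ be positive semidefinite, for instance $\Sigma=X^TX/m$. For $\lambda\ge0$ and $\alpha,\mu>0$, define
$$F_\mu(W)=\ell(W)+\lambda\|W\|_1+\mu p(W),$$
$$\ell(W)=\operatorname{Tr}\big[(I-W)^T\Sigma(I-W)\big],\qquad p(W)=\operatorname{Tr}(I+\alpha|W|)^n-n.$$
The *positive problem* minimizes $F_\mu$ over $W\ge0$. The *signed problem* minimizes it over $\mathbb R^{n\times n}$. These are the two programs of Romain and d'Aspremont, the second with its split variables eliminated. We omit the auxiliary lower bound on $\|W\|_1$ that they use to prove relative smoothness.

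**DAG Penalty.** Put $\kappa_k=k\binom nk\alpha^k$ and $\kappa=\min_{1\le k\le n}\kappa_k$. Then
$$p(W)=\sum_{k=1}^n\frac{\kappa_k}{k}\operatorname{Tr}|W|^k\ \ge\ \sum_\Gamma\kappa_{|\Gamma|}\,w(\Gamma).\tag{1}$$
As a polynomial in the weights, $p$ has nonnegative coefficients. Its monomials correspond to closed walks of length at most $n$, and each such walk contains a cycle.

**Thresholds.** For either problem, let $\mu_{\rm loc}$ be the supremum of the $\mu$ for which some local minimizer is cyclic, with $\sup\emptyset=0$. Define $\mu_{\rm glob}\le\mu_{\rm loc}$ likewise for global minimizers. If global minimizers exist and are all acyclic at some $\mu$, the same holds at every larger weight, since increasing $\mu$ raises the objective only at cyclic matrices.

Critical points have no such threshold.

**Proposition 2.1.** *Let $\lambda=0$, $P=e_1e_2^T+e_2e_1^T$ and $\Sigma=I+P/2$. For every $\mu\ge2/\kappa_1$, the positive problem has a cyclic critical point.*

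**Proof.** At $W=tP$, the derivatives of $F_\mu$ in $W_{12}$ and $W_{21}$ both equal $2t-1+\mu\partial_{12}p$. This is negative at $t=0$ and positive at $t=1/2$, so it has a root in between. The other off-diagonal derivatives of $\ell$ vanish. The diagonal ones are at least $-2$, while $\mu\partial_{ii}p\ge\mu\kappa_1\ge2$. The KKT conditions therefore hold at the root. $\square$

## 3 EXACTNESS ON ARBITRARY DATA

Once the support and signs of $W$ are fixed, $F_\mu$ is a polynomial in the vector $w$ of edge weights.

**Definition 3.1 (Pairwise stationarity).** A matrix $W$ is *pairwise stationary* if the gradient of this polynomial vanishes at $w$, and all principal submatrices of its Hessian of size at most two are positive semidefinite.

Every local minimizer of either problem is pairwise stationary. Set
$$L=2\max_i\Sigma_{ii},\qquad \mu_0=\max(L,3L/\kappa).$$
When $\Sigma\succ0$, let $\nu$ be its least eigenvalue. Let $\beta$ be the least absolute value of an entry of a regression vector $\Sigma_{VV}^{-1}\Sigma_{Vj}$, over all $V\ne\emptyset$ and $j\notin V$.

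**Theorem 3.2.** *For every $\Sigma,\lambda,\alpha$ there is a finite $\bar\mu$ such that, for $\mu>\bar\mu$, every pairwise stationary matrix is acyclic. In particular $\mu_{\rm loc}\le\bar\mu$ in both problems. If $\Sigma\succ0$, $\lambda=0$ and $\beta>0$, one can take*
$$\bar\mu=\mu_0\max\Big\{1,\ \frac{2n^{5/2}L}{\nu\beta}\Big\}^{n-2}.\tag{2}$$

The proof is in Supplement A. Second-order conditions force three light edges on every cycle, and convexity of the score rules this out.

**Bregman Gradient Method.** Convergence theory for this method guarantees a critical point (Bolte et al., 2018). For $\mu>\bar\mu$, any cyclic critical point can be strictly improved by changing at most two entries. Suppose a descent method converges to a critical point and is restarted after such a change whenever its limit is cyclic. It then reaches a DAG after finitely many restarts, because there are finitely many sign patterns and a polynomial has finitely many critical values.

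## 4 SHARP THRESHOLDS

From now on $\lambda=0$ and $T=(I-W^*)^{-1}$. In the positive problem we assume $W^*\ge0$.

### 4.1 Population Score

Let $W^*$ be strictly upper triangular, with noise variances $0<\omega_1\le\dots\le\omega_n$, and let $\Sigma=T^T\operatorname{diag}(\omega)T$. Define
$$\mu^*=\max_{1\le k\le n}\frac{(n-k+2)\,\omega_{n-k+1}}{\kappa_k}.$$

**Theorem 4.1.** *Every real matrix $W$ satisfies*
$$\ell(W)+\mu^*p(W)\ge\ell(W^*),\tag{3}$$
*and $W^*$ is the unique global minimizer for $\mu>\mu^*$. If $\alpha\le2\omega_1/(3\omega_n)$, then*
$$\mu^*=\frac{2\omega_1}{n\alpha^n},$$
*and $\mu_{\rm glob}=\mu^*$ whenever the true graph is the path $1\to\dots\to n$, whatever its weights.*

The proof is in Supplement B.

Truncating the log-determinant does not preserve its threshold. For unit variances, $-\log\det(I-W)$ needs weight $2$ in our normalization (Rey et al., 2026). Now let $W^*$ be the path with weights $t$. Take $W_{j+1,j}=1/t$, $W_{nn}=1$ and all other entries zero. Then $\ell(W)=(n-1)/t^2$, $\ell(W^*)=n$ and $\operatorname{Tr}W^k=1$. Letting $t\to\infty$ shows that the truncation $\sum_{k\le n}\operatorname{Tr}W^k/k$ needs weight at least $n/\sum_{k\le n}k^{-1}$.

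### 4.2 Finite Samples

Let $E$ have independent standard Gaussian entries, and let $\Sigma=X^TX/m$. We fix $n,\alpha,W^*$ and let $m\to\infty$. The notation $Y_m=O_P(r_m)$ means that $Y_m/r_m$ is bounded in probability.

**Theorem 4.2 (Local minimizers).** *In both problems, $\mu_{\rm loc}=O_P(m^{(n-2)/2})$. If $W^*=0$, then for some $c>0$,*
$$\liminf_m\ \mathbb P\big(\mu_{\rm loc}\ge c\,m^{(n-2)/2}\big)>0.$$
*In the signed problem, this lower limit tends to one as $c\to0$.*

**Theorem 4.3 (Global minimizers, positive case).** *For $n\ge4$, the positive problem has $\mu_{\rm glob}=O_P(m^{(n-4)/2})$. If $n\ge5$ and $W^*$ is a single edge of weight one, then for some $c>0$,*
$$\liminf_m\ \mathbb P\big(\mu_{\rm glob}\ge c\,m^{(n-4)/2}\big)>0.$$

**Theorem 4.4 (Global minimizers, general case).** *The signed problem has $\mu_{\rm glob}=O_P(1)$.*

The proofs are in Supplement C. Theorem 4.3 implies that, from five variables on, no fixed $\mu$ makes the positive estimator acyclic with probability tending to one in every model. This happens even though its population version is exact.

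## 5 CONCLUSION AND FUTURE WORK

The soft polynomial penalty is exact on every data set, but the required weight can grow with the sample size, and the sign constraint changes the rate for global minimizers. The cycles in our finite-sample lower bounds contain edges of size $m^{-1/2}$, so they are compatible with the empirical success of thresholding.

We have not shown that the unmodified Bregman iteration avoids cyclic saddles. The sharp rates for $\lambda>0$, or for $n$ growing with $m$, also remain open.

# Supplementary Material

## A Proof of Theorem 3.2

Let $W$ be pairwise stationary. With its support and signs fixed, the score $\ell+\lambda\|\cdot\|_1$ equals $\frac12w^TQw-b^Tw$ plus a constant. The matrix $Q$ has one diagonal block for each column of $W$. Up to conjugation by signs, each block is a principal submatrix of $2\Sigma$. Hence $Q\succeq0$ and $|Q_{ef}|\le L$. Stationarity reads
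$$y:=\mu\nabla_wp=b-Qw.$$

**Lemma A.1.** *If $\mu\ge L$, then all edges $e,f$ of $W$ satisfy*
$$0\le y_e\le L,\qquad 0\le\mu\,\partial_e\partial_fp\le3L.$$

**Proof.** Let $u$ be column $j$ of $W$, and let $r=e_j-u$. Multiplying the stationarity equations of this column by the weights and summing gives $2u^T\Sigma r\ge0$. Thus $r^T\Sigma r\le(u+r)^T\Sigma(u+r)=\Sigma_{jj}$. By Cauchy–Schwarz, $y_{ij}\le2|(\Sigma r)_i|\le L$.

For $e=(i,j)$, put $v_k=(|W|^{k-1})_{ji}$. Differentiating $p$ gives
$$\partial_ep=\sum_{k=1}^n\kappa_kv_k,\qquad \partial_e^2p=\sum_{k,l\ge1,\ k+l\le n}\kappa_{k+l}v_kv_l.$$
Since
$$\binom nk\binom nl\ge\binom{k+l}k\binom n{k+l}\ge(k+l)\binom n{k+l},$$
we have $\kappa_{k+l}\le\kappa_k\kappa_l$. Therefore $\mu\partial_e^2p\le y_e^2/\mu\le L$.

The diagonal entries of the Hessian of $F_\mu$ are thus at most $2L$. The $2\times2$ condition gives $Q_{ef}+\mu\partial_e\partial_fp\le2L$, and the claim follows. $\square$

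We record two consequences. For distinct edges $e,f$ of a cycle $\Gamma$,
$$\mu\kappa\,\frac{w(\Gamma)}{w_e}\le L,\qquad \mu\kappa\,\frac{w(\Gamma)}{w_ew_f}\le3L,\tag{4}$$
and the first inequality also holds for loops.

Next, let $p'$ be a sum of terms of $p$, each containing at least two distinct edges of weight at most $\tau$. Every monomial of $\partial_ep'$ still contains such an edge, so
$$\mu\partial_ep'\le\mu\sum_{f:\,w_f\le\tau}w_f\,\partial_f\partial_ep'\le3Ln^2\tau.\tag{5}$$

**Three light edges.** Let $\mu>\mu_0$ and $\eta=(3L/(\mu\kappa))^{1/(n-2)}<1$. By (4), there are no cycles of length one or two. Applying (4) to the two lightest edges of a longer cycle shows that its third lightest edge has weight at most $\eta$. Every cycle therefore has three edges of weight at most $\eta$, and (5) gives
$$\|y\|_\infty\le3Ln^2\eta.\tag{6}$$

**A nearby stationary point of the score.** For each support, sign pattern and subset $N$ of the support, consider the affine map
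$$\Phi(z)=(Qz-b,\ z_N).$$
If $\Phi$ has a zero, the distance to its zero set is at most a constant times $\|\Phi\|_\infty$. If it has none, $\|\Phi\|_\infty$ is bounded away from zero, because its range is closed.

There are finitely many such maps, and none depends on $\mu$. So there are $D\ge1$ and $\Delta>0$ such that, whenever $\|\Phi(w)\|_\infty<\Delta$, some zero $z$ of $\Phi$ satisfies $\|z-w\|_\infty\le D\|\Phi(w)\|_\infty$.

Put $G=\max(1,3Ln^2)$ and $\rho=nDG$. One of the $n^2+1$ intervals $(\rho^i\eta,\rho^{i+1}\eta]$, $0\le i\le n^2$, contains no edge weight. Call it $(\tau,\rho\tau]$, and let $N=\{e:w_e\le\tau\}$. By (6),
$$\|\Phi(w)\|_\infty\le G\tau\le G\rho^{n^2}\eta.$$
This is below $\Delta$ once $\mu$ exceeds a constant independent of $W$. We obtain $z$ with $Qz=b$, with $z_e=0$ on $N$, and with
$$|z_e/w_e-1|\le\frac{DG\tau}{\rho\tau}=\frac1n\qquad(e\notin N).$$

**Convexity.** Write $p=\sum_\gamma p_\gamma w^\gamma$ on the support of $W$. Each monomial has degree at most $n$ and contains three edges of $N$. Hence
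$$0\le(z-w)^TQ(z-w)=y^T(z-w)=\mu\sum_\gamma p_\gamma w^\gamma\sum_e\gamma_e\Big(\frac{z_e}{w_e}-1\Big)\le-2\mu p(W).$$
Thus $p(W)=0$, and $W$ is acyclic.

**The explicit bound.** Suppose $\Sigma\succ0$ and $\lambda=0$. When $W$ has no loops, the entries of $Q^{-1}b$ are regression coefficients up to sign. The blocks of $Q$ have size at most $n$ and eigenvalues at least $2\nu$. From $w=Q^{-1}b-Q^{-1}y$ we get
$$w_e\ge\beta-\frac{\sqrt n}{2\nu}\|y\|_\infty\quad\text{for every edge }e.\tag{7}$$
If $W$ is cyclic and $\mu>\mu_0$, some edge has $w_e\le\eta$. Then (6), (7) and $L\ge2\nu$ give $\beta\le2n^{5/2}L\eta/\nu$. Solving for $\mu$ proves (2). $\square$

## B Proof of Theorem 4.1

The first lemma is a standard type of union bound for cycle expansions.

**Lemma B.1.** *If the cycles of a real square matrix $W$ have total weight $s<1$, then $\det(I-W)\ge1-s$.*

**Proof.** First let $W\ge0$. For a vertex set $V$, put $d_V=\det(I-W_{VV})$, with $d_\emptyset=1$, and let $s_V$ be the total weight of the cycles inside $V$. For $v\in V$, the permutation expansion gives
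$$d_V=d_{V\setminus v}-\sum_{\Gamma\subseteq V,\ \Gamma\ni v}w(\Gamma)\,d_{V\setminus\Gamma}.$$
By induction, $1-s_V\le d_V\le1$.

For general $W$, apply this to $t|W|$ for $0\le t\le1$. The determinant never vanishes, so the Perron root of $|W|$ is below one. Then
$$\log\det(I-W)=-\sum_{k\ge1}\operatorname{Tr}W^k/k\ge\log\det(I-|W|).\qquad\square$$

**Lemma B.2.** *Let $x_1,\dots,x_r\ge0$ and $0\le s_1\le\dots\le s_r$ satisfy $x_1\cdots x_j\ge(1-s_j)_+^2$ for every $j$. Then*
$$\sum_{j=1}^r(1-x_j)\le s_r+\sum_{j=1}^rs_j.$$

**Proof.** By increasing the $x_j$ slightly and passing to the limit, we may assume they are positive. Put $\Pi_0=1$ and
$$\Pi_j=x_1\cdots x_j,\quad t_j=\min_{0\le i\le j}\sqrt{\Pi_i},\quad q_j=\Pi_j/t_j^2,\quad \xi_j=(t_j/t_{j-1})^2.$$
Then $1\ge t_j\ge1-s_j$, $q_j\ge1=q_0$ and $\xi_j\le1$. If $\xi_j<1$, then $q_j=1$, so $\log(q_j/q_{j-1})\le0$. In all cases,
$$x_j=\xi_j\frac{q_j}{q_{j-1}}\ge\xi_j+\xi_j\log\frac{q_j}{q_{j-1}}\ge\xi_j+\log\frac{q_j}{q_{j-1}}.$$
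Also $\xi_j\ge t_j^2/t_{j-1}\ge2t_j-t_{j-1}$. Summing gives $\sum_jx_j\ge\sum_{j=1}^rt_j+t_r-1$, and $t_j\ge1-s_j$ finishes the proof. $\square$

**The inequality.** Let $M=T(I-W)$, and let $x_i$ be the squared norm of its $i$th row. Then $\ell(W)=\sum_i\omega_ix_i$ and $\ell(W^*)=\sum_i\omega_i$.

The matrix $T$ is upper triangular with unit diagonal. For $V=\{j,\dots,n\}$ we therefore have $M_{VV}=T_{VV}(I-W_{VV})$. Hadamard's inequality and Lemma B.1 give
$$\prod_{i\ge j}x_i\ge\det(I-W_{VV})^2\ge(1-s_V)_+^2.$$
Apply Lemma B.2 to $x_n,x_{n-1},\dots,x_j$. A cycle of length $k$ lies only in sets with at least $k$ vertices, so it is counted at most $n-k+2$ times. Thus
$$\sum_{i\ge j}(1-x_i)\le\sum_{|\Gamma|\le n-j+1}(n-|\Gamma|+2)\,w(\Gamma).\tag{8}$$
Multiply by $\omega_j-\omega_{j-1}\ge0$, with $\omega_0=0$, and sum over $j$. Using (1),
$$\ell(W^*)-\ell(W)\le\sum_\Gamma(n-|\Gamma|+2)\,\omega_{n-|\Gamma|+1}\,w(\Gamma)\le\mu^*p(W).$$

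**Uniqueness.** For $\mu>\mu^*$, (3) shows that a minimizer $W$ is acyclic and has $\ell(W)=\ell(W^*)$. Since $\omega_1>0$, equality holds in (8) for $j=1$, so $\|M\|^2=n$. As $\det M=1$, the AM–GM inequality for squared singular values makes $M$ orthogonal. Hence
$$\Theta:=(I-W)(I-W)^T=(I-W^*)(I-W^*)^T.$$
The usual peeling argument shows that $\Theta$ determines an acyclic $W$. Its sinks are the $i$ with $\Theta_{ii}=1$. For such an $i$, column $i$ of $\Theta$ equals column $i$ of $I-W$. Subtract the outer product of this column, delete $i$, and repeat. Thus $W=W^*$.

**Sharpness.** Let $\alpha\le2\omega_1/(3\omega_n)$. For $k<n$,
$$\frac{\kappa_k}{\kappa_n}=\binom{n-1}{k-1}\alpha^{k-n}\ge\frac{\omega_n}{\omega_1}\Big(\frac32\Big)^{n-k}\ge\frac{\omega_n}{\omega_1}\cdot\frac{n-k+2}2.$$
The maximum defining $\mu^*$ is therefore attained at $k=n$.

If the true graph is the path, add to $W^*$ the entry $W_{n1}=t\operatorname{sign}(T_{1n})$ with $t>0$. The objective changes by
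$$(\mu\kappa_n-2\omega_1)\,|T_{1n}|\,t+O(t^2).$$
For $\mu<\mu^*$ and small $t$, this matrix beats $W^*$, and hence every DAG by (3). $\square$

## C Proofs of the Finite-Sample Results

Write $\delta=m^{-1/2}$ and $S=E^TE/m=I+\delta A$, so that $\Sigma=T^TST$. The matrix $A$ converges in law to a Gaussian with positive density on the symmetric matrices. For $R\ge1$, define the event
$$\mathcal G_R=\Big\{\max_{i,j}|A_{ij}|\le R,\quad\min_{i\ne j}|A_{ij}|\ge1/R,\quad\beta\ge\delta/R\Big\}.$$

Conditionally on its regressors, the sample regression coefficient of variable $i$ is Gaussian with variance at least $v\delta^2/\Sigma_{ii}$. Here $v>0$ is the population residual variance of that regression. Since $\mathbb E\Sigma_{ii}$ does not depend on $m$, the coefficient lies in $[-\delta/R,\delta/R]$ with probability $O(1/R)$. Consequently
$$\lim_{R\to\infty}\liminf_m\mathbb P(\mathcal G_R)=1.$$

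We argue deterministically on $\mathcal G_R$. The constants $c,C>0$ and all $O(\cdot)$ terms depend only on $n,\alpha,W^*,R$. For large $m$, we have $L\le C$ and $\nu\ge c$.

### C.1 Local minimizers: proof of Theorem 4.2

The upper bound follows from (2) and $\beta\ge\delta/R$.

For the lower bound, let $W^*=0$ and let $\Gamma$ be the cycle $1\to\dots\to n\to1$. In the positive problem, we also require $A_e>0$ for all $e\in\Gamma$. This event has limiting probability $2^{-n}$, so its intersection with $\mathcal G_R$ has positive lower limiting probability when $R$ is large.

Set $\varepsilon=(2R)^{-n}$ and $\mu=\varepsilon\delta^{2-n}/\kappa_n$. Consider matrices supported on $\Gamma$ with $W_{i,i+1}=\delta x_i\operatorname{sign}(A_{i,i+1})$ and $x_i>0$, indices being taken modulo $n$. For these,
$$F_\mu(W)=\operatorname{Tr}S+\delta^2\Big[\sum_i\big(S_{ii}x_i^2-2|A_{i,i+1}|x_i\big)+\varepsilon\prod_ix_i\Big].$$
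Minimize the bracket over $[1/(4R),2R]^n$. For large $m$, its $i$th partial derivative is negative when $x_i=1/(4R)$ and positive when $x_i=2R$. The minimizer is thus interior.

Any entry outside $\Gamma$ closes, with edges of $\Gamma$, a cycle of length $k\le n-1$. Throughout the box, adding such entries increases $\mu p$ by at least $\mu\kappa(\delta/4R)^{k-1}$ per unit of weight. This rate is at least $c$ off the diagonal, and tends to infinity on the diagonal.

By convexity, adding these entries lowers $\ell$ by at most $C\delta$ per unit of weight off the diagonal, and by at most $C$ on it. The interior minimizer is therefore a cyclic local minimizer of the full problem. $\square$

### C.2 Structure of global minimizers

Call an edge *true* if it belongs to $W^*$, and *spurious* otherwise. The *order* of a walk is its number of spurious edges, counted with multiplicity. Wu et al. (2026) use the corresponding count to describe how fast acyclicity functions vanish.

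Two vertices are *comparable* if a true path joins them. For $i\ne j$, set $a_{ij}=(A_{ij})_+$ if we are in the positive problem and $i,j$ are incomparable. Set $a_{ij}=A_{ij}$ in all other cases. Define
$$\ell_0=\operatorname{Tr}S-\delta^2\sum_{i<j}a_{ij}^2,\qquad U=T(W-W^*),\qquad u_{ij}=U_{ij}+U_{ji}.$$

**Lemma C.1.** *There is $K_0$ such that, for all large $m$ and all $\mu\ge K_0$, every global minimizer $W$ has the following properties.*

1. *All true edges are present with weight at least $c$.*
2. *Every cycle has order $j\ge3$, and has three edges of weight at most $(C/\mu)^{1/(j-2)}$.*
3. *If $U_{ij}\ne0$, then $W$ has a nonempty walk of order at most one from $i$ to $j$. In particular, $U_{ii}=0$ and $U_{ij}U_{ji}=0$.*
4. *We have $\|U\|+\|W-W^*\|\le C\delta$, and*
$$\ell(W)\ge\ell_0+\sum_{i<j}(u_{ij}-\delta a_{ij})^2+\delta\operatorname{Tr}(U^TAU).\tag{9}$$

**Proof.** Let $\bar\ell$ be the population loss, so that $\ell\ge(1-nR\delta)\bar\ell$. For $\mu\ge2\mu^*$, comparison with $W^*$ gives
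$$\bar\ell(W)+2\mu^*p(W)\le n+C\delta.$$
The left side is continuous and coercive. By Theorem 4.1, its unique minimizer is $W^*$, with value $n$. Thus $W\to W^*$ as $\delta\to0$, uniformly in $\mu$ and on $\mathcal G_R$. This proves 1.

No cycle has order zero. For $K_0$ large, (4) applied to the spurious edges excludes orders one and two. For a cycle of order $j\ge3$, applying (4) to its two lightest spurious edges bounds the product of the other $j-2$ by $C/\mu$. This proves 2.

A nonzero term of $U_{ij}=\sum_kT_{ik}(W-W^*)_{kj}$ gives a possibly empty true path from $i$ to $k$, followed by an edge $(k,j)$ of $W$. Together with 2, this proves 3.

Since $T(I-W)=I-U$, property 3 gives
$$\ell(W)=\operatorname{Tr}S+\sum_{i<j}(u_{ij}^2-2\delta A_{ij}u_{ij})+\delta\operatorname{Tr}(U^TAU),\tag{10}$$
with $\sum_{i<j}u_{ij}^2=\|U\|^2$. Now $\ell(W)\le\ell(W^*)=\operatorname{Tr}S$ yields the norm bounds.

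In the positive problem, a negative term in $U_{ij}$ requires a true path from $i$ to $j$. Hence $u_{ij}\ge0$ for incomparable pairs. In both problems, then, $A_{ij}u_{ij}\le a_{ij}u_{ij}$. Completing the square gives (9). $\square$

We next build comparison matrices. Let $\mathcal O$ be an orientation of the pairs with $a_{ij}\ne0$. Let $U^{\mathcal O}$ have entries $a_{ij}$ for $(i,j)\in\mathcal O$ and zero elsewhere, and set
$$W^{\mathcal O}=W^*+\delta(I-W^*)U^{\mathcal O},\qquad\psi(\mathcal O)=\operatorname{Tr}\big[(U^{\mathcal O})^TAU^{\mathcal O}\big].$$
The computation (10) applies to $W^{\mathcal O}$ and gives
$$\ell(W^{\mathcal O})=\ell_0+\delta^3\psi(\mathcal O).\tag{11}$$

**Lemma C.2.** *Fix an integer $2\le J\le n$, and let $\mu=K\delta^{2-J}$. Take $K$ sufficiently large, and then $m$ sufficiently large. Every cycle of a global minimizer then has order at least $J+1$.*

*If, in addition, some $W^{\mathcal O}$ is feasible and acyclic, then every cycle has order at least $J+2$, and $u_{ij}\ne0$ whenever $a_{ij}\ne0$.*

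**Proof.** Split $p=p'+p''$ on the support, where $p'$ collects the walks of order at most $J$. By Lemma C.1, each of these has three edges of weight at most $\varepsilon\delta$, where $\varepsilon=(C/K)^{1/(J-2)}$. For $J=2$ there are no such walks, and we set $\varepsilon=0$.

By (5), $\mu\partial_ep'\le C\varepsilon\delta$. Spurious edges have weight $O(\delta)$, so $\mu\partial_ep''\le C\mu\delta^J=CK\delta^2$. Then (7) shows that every edge has weight at least
$$\delta/R-C\varepsilon\delta-CK\delta^2\ge\delta/(2R)>\varepsilon\delta.$$
There are therefore no cycles of order at most $J$.

Under the additional hypothesis, (9) and (11) give
$$\mu p(W)+\sum_{i<j}(u_{ij}-\delta a_{ij})^2\le C\delta^3,$$
with $C$ independent of $K$. A cycle of order $J+1$ would contribute at least $c\mu\delta^{J+1}=cK\delta^3$, which is too large. A pair with $u_{ij}=0\ne a_{ij}$ would contribute at least $\delta^2/R^2$, which is also too large. $\square$

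### C.3 Positive case: proof of Theorem 4.3

**Upper bound.** Apply Lemma C.2 with $J=n-2$, so that $\mu=Km^{(n-4)/2}$. Suppose a global minimizer $W$ has a cycle $\Gamma$. All cycles of $W$ have order at least $n-1$.

We first show that the true graph is a star, meaning that its edges all leave one vertex $r$ or all enter one vertex $r$. A *chord* is an edge of $W$ that joins two vertices of $\Gamma$ and is not an edge of $\Gamma$. It closes a cycle using at most $|\Gamma|-2$ edges of $\Gamma$, so no chord is true.

- If $|\Gamma|=n$, every true edge lies on $\Gamma$, so there is at most one.
- If $|\Gamma|=n-1$, all edges of $\Gamma$ are spurious, so every true edge meets the remaining vertex $r$. A true path $i\to r\to j$ would close a cycle of order at most $n-2$. The true edges therefore all leave $r$ or all enter it.

If they enter $r$, order the vertices with $r$ last. If they leave $r$, end the order with $r$ followed by its children. Let $\mathcal O$ follow this order, so that $W^{\mathcal O}$ is acyclic. In the first case $W^*U^{\mathcal O}=0$. In the second, $W^*U^{\mathcal O}$ is supported on true edges. Moreover, the comparable pairs of a star are exactly its edges. Hence $W^{\mathcal O}\ge0$ for small $\delta$.

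The second part of Lemma C.2 now shows that every cycle has order $n$. So $\Gamma$ has $n$ spurious edges and no chord. It follows that $W^*=0$ and that $U=W$ is supported on $\Gamma$. The same lemma gives $a_{ik}=0$, hence $S_{ik}\le0$, for distinct vertices not adjacent on $\Gamma$.

Order the vertices by increasing $S_{ii}$, breaking ties arbitrarily. Reorient the edges of $\Gamma$ along this order, keeping their weights, to obtain a nonnegative DAG $W'$. Compare the two matrices in
$$\ell(W)=\operatorname{Tr}S-2\sum_{i,j}S_{ij}W_{ij}+\sum_{i,j,k}W_{ij}S_{ik}W_{kj}.$$
The linear term is unchanged, and the sum of the terms with $i=k$ does not increase. Terms with $i\ne k$ are absent for $W$. For $W'$ they involve the two neighbors of a vertex on $\Gamma$. These neighbors are nonadjacent because $n\ge4$, so the terms are nonpositive.

Thus $F_\mu(W')\le\ell(W)<F_\mu(W)$, a contradiction. All global minimizers are acyclic at this $\mu$, and so $\mu_{\rm glob}\le Km^{(n-4)/2}$ on $\mathcal G_R$.

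**Lower bound.** Let $n\ge5$ and $W^*=e_1e_2^T$. Consider the orientation
$$\mathcal O^*:\qquad1\to2,\quad1\to3,\quad2\to3,\quad3\to4\to\dots\to n\to1.$$
Let $H$ be its underlying undirected graph, whose only triangle is $\{1,2,3\}$.

Define a symmetric matrix $A^0$ as follows. Its off-diagonal entries are $2$ on $\{1,3\}$, $1$ on the other edges of $H$, and $0$ elsewhere. Its diagonal is
$$A^0_{11}=n+1,\qquad A^0_{22}=-5n,\qquad A^0_{ii}=i\quad(i\ge3).$$
At $A=A^0$, any orientation of $H$ that is acyclic on the triangle satisfies
$$\psi(\mathcal O)=4+\sum_{(i,j)\in\mathcal O}A^0_{ii}(A^0_{ij})^2.$$

Fix the edge $1\to2$. The two other edges of the triangle contribute $4-n$ under $\mathcal O^*$, and $4n+7$ or $15$ under the other acyclic choices. Reversing any edge of $3\to\dots\to n\to1$ adds one. Since $\mathcal O^*$ is cyclic, every acyclic $\mathcal O$ containing $1\to2$ satisfies $\psi(\mathcal O)\ge\psi(\mathcal O^*)+1$.

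Let $\mathcal A$ be the nonempty open set of symmetric matrices sufficiently close to $A^0$ whose off-diagonal entries outside $H$ are negative. For $A\in\mathcal A$, the pairs with $a_{ij}\ne0$ are the edges of $H$, the gap above is at least $1/2$, and $A_{13}>A_{23}>0$. For $R$ large, the event $\{A\in\mathcal A\}\cap\mathcal G_R$ has positive lower limiting probability. We work on this event.

The matrix $W^{\mathcal O^*}$ is nonnegative and supported on $\mathcal O^*$, because the only entry affected by $W^*U^{\mathcal O^*}$ is $W^{\mathcal O^*}_{13}=\delta(A_{13}-A_{23})$. Both of its cycles have order $n-1$. Hence
$$F_\mu(W^{\mathcal O^*})\le\ell_0+\delta^3\psi(\mathcal O^*)+C\mu\delta^{n-1}.\tag{12}$$

Now let $W$ minimize $\ell$ over nonnegative DAGs. By Theorem 3.2, it minimizes $F_{\mu'}$ for all sufficiently large $\mu'$, so Lemma C.1 applies to it. We claim that
$$\ell(W)>\ell_0+\delta^3\big(\psi(\mathcal O^*)+\tfrac14\big).\tag{13}$$
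If not, (9) gives $u_{ij}=\delta a_{ij}+O(\delta^{3/2})$. The nonzero entries of $U$ then define an orientation $\mathcal O$ of $H$, with $U=\delta U^{\mathcal O}+O(\delta^{3/2})$. By Lemma C.1, each edge of $\mathcal O$ is realized by a path in the DAG $W$, and $W$ contains $1\to2$. So $\mathcal O$ is acyclic and contains $1\to2$. Using (9) again,
$$\ell(W)\ge\ell_0+\delta^3\big(\psi(\mathcal O^*)+\tfrac12\big)-C\delta^{7/2},$$
a contradiction for large $m$. This proves (13).

By (12) and (13), for $\mu\le c\delta^{4-n}$ the cyclic matrix $W^{\mathcal O^*}$ beats every nonnegative DAG. $\square$

### C.4 General case: proof of Theorem 4.4

Let $\mathcal O$ follow a topological order of $W^*$. Then $W^{\mathcal O}$ is acyclic, and it is feasible because there is no sign constraint. Apply Lemma C.2 with $J=2$, so that $\mu=K$. Every cycle of a global minimizer $W$ has order at least four, and $u_{ij}\ne0$ for every pair.

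By Lemma C.1, the nonzero entries of $U$ form a tournament. A directed triangle in this tournament would give a closed walk of order at most three in $W$. There is none, so the tournament is transitive.

If $(i,j)$ is an edge of $W$, then $U_{ji}=0$, since otherwise $W$ would have a closed walk of order at most two. Thus every edge of $W$ belongs to the transitive tournament, and $W$ is acyclic. Hence $\mu_{\rm glob}\le K$ on $\mathcal G_R$ for all large $m$. $\square$
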